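# Exponential convergence of DeepONets for Electrical Impedance Tomography: piecewise analytic conductivities without a finite-dimensional prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a Deep Operator Network (DeepONet) must be to recover a conductivity from electrode measurements. Abhishek and Strauss proved universal approximation on finite-dimensional sets of piecewise analytic conductivities. We remove finite dimensionality and obtain an exponential rate. For all uniformly piecewise analytic conductivities on a fixed semianalytic partition, in any dimension $d\ge2$, accuracy $\epsilon$ is reached with $O(\log^{d-1}(1/\epsilon))$ electrodes, $O(\log^d(1/\epsilon))$ trunk functions and a ReLU network of size polynomial in $\log(1/\epsilon)$. The number of trunk functions has optimal order, as does the number of electrodes in the plane. The network tolerates noise of size $\epsilon^C$. It follows that Calderón's problem is Hölder stable on this infinite-dimensional class of discontinuous conductivities.

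## 1 Introduction

Electrical Impedance Tomography (EIT) forms an image of a body from its electrical conductivity. It is cheap, fast and free of radiation, which makes it attractive for lung monitoring and stroke care. In an experiment, currents are driven through electrodes on the surface and the resulting voltages are recorded.

Passing from these data to an image is a nonlinear and unstable problem, and it is increasingly handed to neural networks. Abhishek and Strauss [AS] justified this for DeepONets by a universal approximation theorem. They assume that the conductivity lies in a known finite-dimensional space, and their network grows faster than any power of the inverse accuracy. Our contributions are the following.

1. We allow an arbitrary analytic conductivity, subject only to uniform bounds, on each piece of a known partition. A DeepONet of polylogarithmic size inverts the measurements on this class (Theorem 1).
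2. We prove Hölder stability on the class (Corollary 2), and show that Lipschitz stability fails (Proposition 6).
3. We prove lower bounds for the numbers of electrodes, trunk functions and weights (Proposition 6). We also obtain a polylogarithmic branch net under the exact hypotheses of [AS], which permit non-analytic interfaces (Theorem 7).

We first describe the model and earlier work. Sections 2 and 3 formulate and prove the main theorem, Section 4 concerns the networks themselves, and the Appendix holds auxiliary lemmas.

### 1.1 Mathematical preliminaries and background of the EIT problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, let $\Omega'\subset\Omega$ be compact, and let $0<m<1$. All conductivities satisfy $m\le\gamma\le1/m$ and equal $1$ outside $\Omega'$. The Neumann-to-Dirichlet operator $\Lambda_\gamma$ acts on mean-zero functions in $L^2(\partial\Omega)$. It sends $\gamma\partial_\nu u$ to $u|_{\partial\Omega}$, where $\nabla\cdot(\gamma\nabla u)=0$.

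We write $B_\rho$ for a real ball about $0$ and $\Delta(a,\rho)$ for a complex polydisc. Dot products are bilinear. Constants $c,C>0$ never depend on $\gamma$ or on the electrode array.

An *array of level $n$* consists of disjoint open sets $E_1,\dots,E_M\subset\partial\Omega$ of diameter at most $1/n$ and area at least $c_0n^{1-d}$, such that every boundary point is within $1/n$ of one of them. Here $c_0>0$ is fixed and small enough for such arrays to exist. Then $M\asymp n^{d-1}$.

Fix a contact impedance $z>0$. On $H^1(\Omega)\times\mathbb R^M$ put
$$B_\gamma((u,U),(v,V))=\int_\Omega\gamma\nabla u\cdot\nabla v+\frac1z\sum_l\int_{E_l}(u-U_l)(v-V_l)+\frac1{M^2}\sum_lU_l\sum_lV_l .$$
This form is uniformly coercive:
$$B_\gamma((u,U),(u,U))\ge c\big(\|u\|_{H^1}^2+|U|^2/M\big).\tag{1}$$
Indeed, let $u_\Omega$ be the mean of $u$. The trace and Poincaré inequalities bound $M^{-1}\sum|U_l-u_\Omega|^2$ by the first two terms, and the third term then controls $u_\Omega$.

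For $I\in\mathbb R^M$, solve $B_\gamma((u,U),(v,V))=I\cdot V$ and set $R(\gamma)I=U$. If $\sum I_l=0$, this is the complete electrode model of [SCI]. For constant $I$ the solution does not depend on $\gamma$. Thus $\tilde R(\gamma)=R(\gamma)-R(1)$ is symmetric, annihilates constants, and has $M(M-1)/2$ independent entries.

Let $u_1,u_2$ be the electrode potentials for $(\gamma_1,I_1)$ and $(\gamma_2,I_2)$, with boundary current densities $j_1,j_2$. The weak formulations give Alessandrini's identity
$$I_2\cdot(R(\gamma_1)-R(\gamma_2))I_1=\int_\Omega(\gamma_2-\gamma_1)\nabla u_1\cdot\nabla u_2=\langle(\Lambda_{\gamma_1}-\Lambda_{\gamma_2})j_1,j_2\rangle.\tag{2}$$
By (1), $\|j_l\|_{L^2}^2\le CM|I_l|^2$. Hence
$$\|\tilde R(\gamma_1)-\tilde R(\gamma_2)\|\le CM\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|_{L^2\to L^2}.\tag{3}$$

Recall that a set is *semianalytic* if it is locally a Boolean combination of finitely many sets $\{f>0\}$ with $f$ real analytic. Polyhedra and balls are examples.

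**Definition 1.** Let $D_1,\dots,D_J$ be disjoint, nonempty, connected, open semianalytic sets. Suppose that $\Omega'=\bigcup_{j\ge1}\overline{D_j}$ and that $D_0=\Omega\setminus\Omega'$ is connected. Fix $r_0>0$. The class $\Gamma$ of *admissible conductivities* consists of those $\gamma$ for which each restriction $\gamma|_{D_j}$ extends to a holomorphic function $\gamma^{(j)}$, bounded by $1/m$, on the $r_0$-neighbourhood of $D_j$ in $\mathbb C^d$.

No smallness of the jumps is assumed. A *gate* between $D_i$ and $D_j$ is a point near which these two pieces are the two sides of an analytic hypersurface.

The set $\bigcup_{j\ge1}\partial D_j$ is an analytic hypersurface outside a closed semianalytic set of dimension at most $d-2$ [BM]. Removing that exceptional set leaves $\Omega$ connected. We can therefore number the pieces so that **each $D_j$ with $j\ge1$ has a gate to some $D_i$ with $i<j$**.

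### 1.2 Related Research

Uniqueness for piecewise analytic conductivities goes back to Kohn and Vogelius [KV]. Under finite smoothness, stability is logarithmic [A] and no better [Ma]. Finite-dimensional classes are Lipschitz stable, by Alessandrini and Vessella [AV] in the piecewise constant case and by Harrach [H] in the piecewise analytic case.

For analytic $\partial\Omega$, Alberti, Aroua, Felisi and Santacesaria [AAFS] show that a class with Lipschitz constant $L$ needs only $O(\log^{d-1}L)$ electrodes. Their Section 1.3 surveys recent stability results, including those of Garde, Hirvensalo and Hyvönen for special infinite-dimensional classes on the ball. We know of no earlier Hölder estimate for $\Gamma$.

DeepONets were introduced in [LJ] and analysed in [LMK]. The closest result to ours is the main theorem of [AS]. Its proof lets the number $M$ of electrodes and the number $P$ of trunk functions tend to infinity, and quotes a branch size of order $P\epsilon^{-M}$.

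Approximation theorems without size bounds appear in [CMV] and [dH]. The latter handles noise, with $BV$ conductivities for $d=2$ and $C^{1,\alpha}$ conductivities for $d\ge3$. Algebraic rates for finite-dimensional Lipschitz stable problems are proved in [LP]. The bounds of [WLL] are exponential in the encoder dimension.

For forward maps, [KAFW] gives algebraic bounds in EIT, and Marcati and Schwab [MS] give exponential rates for analytic elliptic problems. *Theorem 1 gives a rate of the latter kind for the ill-posed inverse map.*

Several ingredients of the proof are borrowed.

- Moving Green's function along a chain of pieces follows [AV].
- Making an interface convex by a conformal map, and probing it with decaying exponentials, comes from work on the linearized local problem [DKSU, SU].
- The starting guess uses the monotonicity inequalities of [KSS].
- Newton's method with growing truncation is in the spirit of [Mos].
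- The electrode estimate uses a frequency function as in [GL].

The new step is a local linearized estimate whose loss is small enough for Newton's method to converge on the infinite-dimensional class.

## 2 The Learning Problem for EIT

We wish to approximate the map $\Lambda_\gamma-\Lambda_1\mapsto\gamma$ on $\Gamma$. We approximate $\gamma$ itself, so the link function of [AS] is not needed.

For a functional $f$ on $H^1(\Omega)$, let $G_\gamma f=u$, where $B_\gamma((u,U),(v,V))=f(v)$. By (1), $G_\gamma$ is uniformly bounded. Its kernel $G_\gamma(x,y)$ is symmetric and, off the diagonal, solves the conductivity equation in each variable.

In the terminology of [LMK], the components are as follows.

- *Encoder.* $\mathcal E(\Lambda_\gamma-\Lambda_1)=\tilde R(\gamma)$, as in [AS]. It is well defined by (3).
- *Decoder.* An affine map $\mathcal D$, constructed in Section 3.2, turns this matrix into an approximation of $G_\gamma(x,y)$ near $\partial\Omega$.
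- *Approximator.* The branch net is a ReLU network $\mathcal A:\mathbb R^{M\times M}\to\mathbb R^P$.
- *Reconstructor.* $\mathcal R(\beta)=\tau_0+\sum_{k=1}^P\beta_k\tau_k$, where the trunk functions $\tau_k$ are ReLU networks on $\mathbb R^d$.

The *size* of a network is its number of nonzero weights and biases. We write $|Y|_\infty$ for the largest modulus of an entry of $Y$.

We first build the approximator as a Boolean circuit. A circuit may contain digits of numbers that depend on the geometry and the array, but not on $\gamma$. Exponents written $O(1)$ depend only on $d$.

**Definition 2.** Let $F$ depend on $\gamma\in\Gamma$ and on the array. Suppose it is holomorphic near a real point $a$, with uniform radius and bound. We call $F$ *recoverable at $a$* if there are $\varrho,c,C>0$ such that, for every array of large level $n$, some Boolean circuit of size $Cn^{O(1)}$ does the following.

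- Its input is any matrix $Y$ with $6n$ binary places and $|Y-\tilde R(\gamma)|_\infty\le e^{-3n}$.
- Its output is a polynomial of degree at most $n$, with $O(n)$-digit coefficients, that is within $Ce^{-cn}$ of $F$ on $\Delta(a,\varrho)$.

We use two kinds of computation. One is linear programming with rational data, which takes polynomial time [Kh]. The other is the manipulation of power series in at most $2d$ variables, truncated at degree $O(n)$. This comprises algebraic operations, exponentials, derivatives, primitives, composition, fixed linear functionals and the Cauchy–Kovalevskaya recursion.

Each such manipulation takes $Cn^{O(1)}$ arithmetic steps. In our applications all intermediate values, and the reciprocals of all divisors, are at most $\exp(Cn^{O(1)})$. Rounding errors therefore grow by at most a factor $\exp(Cn^{O(1)})$, and $Cn^{O(1)}$ working digits make them negligible. Both kinds of computation thus have circuits of size $Cn^{O(1)}$. The exponents do not accumulate from stage to stage, because each stage passes on only polynomials in the format of Definition 2.

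## 3 Main Approximation Theorem

**Theorem 1.** There are $\kappa=\kappa(d)$ and $c,C,n_0>0$ with the following property. For every array of level $n\ge n_0$ there is a ReLU DeepONet with $P\le Cn^d$ and total size at most $Cn^\kappa$ such that
$$\|\mathcal R\circ\mathcal A(Y)-\gamma\|_{L^2(\Omega)}\le Ce^{-cn}$$
whenever $\gamma\in\Gamma$ and $|Y-\tilde R(\gamma)|_\infty\le e^{-4n}$. With piecewise polynomial trunk functions, the same branch net gives this bound in $L^\infty(\Omega)$.

Taking $n\asymp\log(1/\epsilon)$ gives the bounds in the abstract.

**Corollary 2.** There are $\theta,C>0$ such that
$$\|\gamma_1-\gamma_2\|_{L^\infty}\le C\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|_{L^2\to L^2}^{\theta}\qquad(\gamma_1,\gamma_2\in\Gamma).$$

*Proof.* Let $\delta$ be the operator norm on the right, which we may assume small. By (3), $Y=\tilde R(\gamma_1)$ is an allowed input for both conductivities whenever $Cn^{d-1}\delta\le e^{-4n}$. Then $\|\gamma_1-\gamma_2\|_\infty\le Ce^{-cn}$. Take $n$ as large as possible, or let $n\to\infty$ if $\delta=0$. ∎

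The proof of Theorem 1 occupies the next three subsections, one for each source of error. Call $D_j$ *known* if $\gamma^{(j)}$ is recoverable at every point of $\overline{D_j}$ and $G_\gamma$ is recoverable at every off-diagonal point of $D_j\times D_j$. Section 3.1 shows that this property passes through gates. Section 3.2 shows that $D_0$ has it. Section 3.3 assembles the network.

### 3.1 Approximator error

**Proposition 3.** If $D_i$ is known and has a gate to $D_j$, then $D_j$ is known.

*Proof.* We choose small numbers $\rho,s,\eta_0,r$, in this order. In Steps 1–5 the constants $c,C$ are independent of $s$, $r$ and the large parameter $\lambda$. Constants $C_s$ may depend on $s$, but not on $r$ or $\lambda$.

**Step 1: coordinates.** Place the gate at $0$, with $e_d$ the normal pointing into $D_j$. Use the conformal coordinates
$$x=r\Theta(y),\qquad \Theta(y)=\frac{y-(y\cdot y)e_d}{1-2y_d+y\cdot y}.$$
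Up to the factor $r^{d-2}$, the Dirichlet form becomes that of the isotropic conductivity
$$\sigma(y)=\mu(y)\,\gamma(r\Theta(y)),\qquad \mu(y)=(1-2y_d+y\cdot y)^{2-d}.$$
The interface becomes a surface $\Sigma=\{y_d=|y|^2+O(r|y|^2)\}$. Call the image of $D_j$ the plus side and the image of $D_i$ the minus side. For small $r$, near $0$,
$$\{y_d>2|y|^2\}\subset\text{plus side}\subset\{y_d\ge|y|^2/2\}.\tag{4}$$
The surface $\Sigma$ and the two branches $\sigma^\pm$ have analytic bounds independent of $r$.

Put $g(X)=\gamma^{(j)}(rX)=\sum g_\alpha X^\alpha$. For a power series, let $\|\cdot\|$ denote the sum of the moduli of its coefficients. For small $r$, Cauchy's estimates give
$$\sum_{|\alpha|>k}|g_\alpha|\le r^{(k+1)/2}\qquad(k\ge0).\tag{5}$$

A *trial function* is a real polynomial $\tilde g$ with $|\tilde g|\le2/m$ and $\operatorname{Re}\tilde g\ge m/2$ on $\Delta(0,1)$. Given one, set $\tilde\sigma=\mu\cdot(\tilde g\circ\Theta)$ on the plus side and $\tilde\sigma=\sigma$ on the minus side. Put $p=\sigma-\tilde\sigma$.

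**Step 2: probing functions.** For $w\in\overline{\Delta(0,s)}$ define
$$\xi=e_d+w,\qquad \zeta_1,\zeta_2=\xi\pm \mathrm i\Big(\frac{\xi\cdot\xi}{\xi_1^2+\xi_d^2}\Big)^{1/2}(\xi_de_1-\xi_1e_d).$$
Then $\zeta_l\cdot\zeta_l=0$, $\zeta_1+\zeta_2=2\xi$ and $\zeta_1\cdot\zeta_2=2\xi\cdot\xi$. On a fixed polydisc, Lemma 9 gives holomorphic functions
$$u_l^+=(\tilde\sigma^+)^{-1/2}e^{-\lambda\zeta_l\cdot y}(1+O(1/\lambda)),\qquad |\nabla\cdot(\tilde\sigma^+\nabla u_l^+)|\le Ce^{-c_1\lambda}|e^{-\lambda\zeta_l\cdot y}|.\tag{6}$$

Let $u_l^-$ solve the equation with coefficient $\sigma^-$ and match the trace and flux of $u_l^+$ on $\Sigma$. It exists by fact (A1) of the Appendix. Fix $\rho$ so that all these functions are holomorphic and $O(e^{C\lambda})$ on a neighbourhood of $\overline{\Delta(0,4\rho)}$, which $\Theta$ maps into $\Delta(0,1)$. Let $u_l$ equal $u_l^\pm$ on the two sides, and let $A$ be the plus side within $B_{\rho/2}$.

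By (6), on $\Delta(0,2\rho)$,
$$\tilde\sigma^+\nabla u_1^+\cdot\nabla u_2^+=2\lambda^2(\xi\cdot\xi)\,e^{-2\lambda\xi\cdot y}(1+b_w(y)),\qquad |b_w|\le C/\lambda,\tag{7}$$
with $b_w$ holomorphic. By (4), on $A$,
$$|\nabla u_l|\le C\lambda e^{-\lambda|y|^2/2+Cs\lambda|y|}\le C\lambda e^{Cs^2\lambda}.\tag{8}$$

Let $S=\{y_d\ge|y|^2\}$. Choose $\chi_1,\chi_2\in C_c^\infty(B_\rho)$, independent of $r$ and supported within distance $s$ of $S$. Require $\chi_1=1$ near $S\cap\overline{B_{\rho/2}}$ and $\chi_2=1$ near $\operatorname{supp}\chi_1$. The sets
$$K_l=\operatorname{supp}\nabla\chi_l\cap\overline{B_{\rho/2}}$$
are disjoint and have positive measure. For small $r$ they are compact subsets of the minus side, and $\chi_l=1$ on $A$.

Every point of $\operatorname{supp}\chi_2$ on the minus side is within $2s$ of $\Sigma$. Applying (A1) there at scale $Cs$, and using $y_d\ge|y|^2-Cs$ on $\operatorname{supp}\chi_2$, we get
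$$|u_l|+|\nabla u_l|\le C_s\lambda e^{-\lambda|y|^2+Cs\lambda}\quad\text{on }\operatorname{supp}\chi_2.\tag{9}$$

**Step 3: a quantity determined by the known piece.** For functionals $f,f'$ on $H^1(B_\rho)$ that annihilate constants, put $[f,f']=r^{d-2}f'(G_\gamma f)$, with the change of variables understood. This symmetric form has two properties.

- If $f(\varphi)=\int\phi\cdot\nabla\varphi$, then $0\le[f,\bar f]\le\int|\phi|^2/\sigma$.
- If $f(\varphi)=\int\sigma\nabla\psi\cdot\nabla\varphi$ with $\psi\in H^1_0(B_\rho)$, then $[f,f']=f'(\psi)$.

Set $\psi_l=\chi_lu_l$, $f_l(\varphi)=\int\tilde\sigma\nabla\psi_l\cdot\nabla\varphi$ and $h_l(\varphi)=\int p\nabla\psi_l\cdot\nabla\varphi$. The second property applies to $f_l+h_l$ and gives
$$\int\tilde\sigma\nabla\psi_1\cdot\nabla\psi_2-[f_1,f_2]=\int p\nabla\psi_1\cdot\nabla\psi_2-[h_1,h_2].\tag{10}$$

Let $\varphi'$ be $\varphi$ minus its mean over $K_l$. Then
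$$f_l(\varphi)=\int\tilde\sigma\nabla u_l\cdot\nabla(\chi_l\varphi')+\int\tilde\sigma\nabla\chi_l\cdot(u_l\nabla\varphi'-\varphi'\nabla u_l).$$
Define $f_l^0(\varphi)$ to be the part of the second integral taken over $K_l$.

Because the fluxes match on $\Sigma$, the first integral involves only the residual in (6). The rest of the second integral is over $|y|>\rho/2$. Hence (6), (9) and Poincaré's inequality give
$$|(f_l-f_l^0)(\varphi)|\le C_s\lambda\big(e^{-c_1\lambda}+e^{-\rho^2\lambda/4}\big)e^{Cs\lambda}\|\nabla\varphi\|_{L^2}.$$
Also $|f_l(\varphi)|\le C_s\lambda e^{Cs\lambda}\|\nabla\varphi\|_{L^2}$. Estimate (9) likewise lets us replace $p\nabla\psi_l$ by $1_Ap\nabla u_l$.

Put $c_2=\frac12\min(c_1,\rho^2/4)$ and $h_l^0(\varphi)=\int_Ap\nabla u_l\cdot\nabla\varphi$. For small $s$, (10) becomes
$$\begin{aligned}\mathcal M(w)&:=\int\tilde\sigma\nabla\psi_1\cdot\nabla\psi_2-[f_1^0,f_2^0]\\&=\int_Ap\nabla u_1\cdot\nabla u_2-[h_1^0,h_2^0]+O(C_se^{-c_2\lambda}).\end{aligned}\tag{11}$$
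The number $\mathcal M(w)$ depends only on $\tilde g$, on $\gamma^{(i)}$, and on $G_\gamma$ near $K_1\times K_2$. The last set corresponds to a compact off-diagonal subset of $D_i\times D_i$.

**Step 4: a Newton step.** Suppose that $\|g-\tilde g\|\le\eta\le\eta_0$. Put
$$\lambda=\frac{4\log(1/\eta)}{\rho s},\qquad k=\Big\lfloor\frac{4\log(1/\eta)}{\log(1/r)}\Big\rfloor,$$
and suppose that $\deg\tilde g\le k$. Then $e^{-\rho s\lambda/2}=\eta^2$. For small $s$ we also have $e^{-c_2\lambda}\le\eta^2$.

For a power series $Q$ put $F_Q=(Q/\tilde g)\circ\Theta$, and let
$$I_w(F)=\int_AF\,e^{-2\lambda\xi\cdot y}(1+b_w)\,dy.$$
On $A$ we have $p/\tilde\sigma=F_{g-\tilde g}$. So (7), (8) and (11) give
$$\Big|\frac{\mathcal M(w)}{2\lambda^2\xi\cdot\xi}-I_w(F_{g-\tilde g})\Big|\le C_s\eta^2e^{Cs^2\lambda}.\tag{12}$$
Let $Q_*$ be the Taylor polynomial of degree $k$ of $g-\tilde g$. Then $\|Q_*\|\le\eta$, and $\|g-\tilde g-Q_*\|\le\eta^2$ by (5). Thus (12) also holds with $Q_*$ in place of $g-\tilde g$.

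Let $\mathcal W$ be the grid of $O(\lambda^d)$ points in Lemma 10. Among real polynomials $Q$ with $\deg Q\le k$ and $\|Q\|\le\eta$, minimize the largest absolute value of the real and imaginary parts of
$$\frac{\mathcal M(w)}{2\lambda^2\xi\cdot\xi}-I_w(F_Q),\qquad w\in\mathcal W.$$
This is a linear program, and we allow an error $\eta^2$ in each of its coefficients. Let $\hat Q$ be a minimizer and put $Q=\hat Q-Q_*$. Since $Q_*$ is feasible,
$$\max_{w\in\mathcal W}|I_w(F_Q)|\le C_s\eta^2e^{Cs^2\lambda}.$$

The function $F_Q$ is holomorphic and bounded by $C\|Q\|\le1$ on $\Delta(0,2\rho)$. We may therefore test it against itself in Lemma 10, which gives
$$\int_AF_Q^2\,e^{-2\lambda y_d}\le C_s\|Q\|\,\eta^2e^{Cs^2\lambda}.\tag{13}$$

The integrand is nonnegative. By (4), $A$ contains the ball with centre $s^2e_d/2$ and radius $s^2/4$, on which $y_d\le s^2$. Its image under $\Theta$ contains a cube that depends only on $s$. Expanding $Q$ in Legendre polynomials on that cube bounds the left side of (13) below by $e^{-2s^2\lambda}C_s^{-k-1}\|Q\|^2$. Therefore
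$$\|Q\|\le C_s^{k+1}e^{Cs^2\lambda}\eta^2.$$

Both losses are small powers of $1/\eta$:
$$e^{Cs^2\lambda}=\eta^{-4Cs/\rho},\qquad C_s^k\le\eta^{-4\log C_s/\log(1/r)}.$$
Fix $s$ so that the first is at most $\eta^{-1/8}$. For all small $r$ the second is also at most $\eta^{-1/8}$. Allowing a rounding error $\eta^2$, we obtain
$$\|g-(\tilde g+\hat Q)\|\le C_s\eta^{7/4}\le\eta^{3/2}.\tag{14}$$
The last inequality holds once $\eta_0$ is small, independently of $r$. By (5), the new polynomial is again a trial function.

**Step 5: the starting value.** Take a constant trial function $\tilde g=a\in[m,1/m]$ and take $w=0$. Then $u_2=\bar u_1$ on $A$. By (4) and (7),
$$N_a:=\int_A\tilde\sigma|\nabla u_1|^2\ge c\lambda^{-d}.$$
By (11) and the first property in Step 3, $\mathcal M(0)/N_a$ is within $Cr^{1/2}+C_s\lambda^de^{-c_2\lambda}$ of the interval
$$\big[\,1-a/g(0),\ g(0)/a-1\,\big].$$
Both endpoints have the sign of $g(0)-a$ and are comparable to it.

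Fix $\lambda$ large and a fine finite grid of values $a$, both depending on $\eta_0$. Then fix $r$ small. A grid value that nearly minimizes $|\mathcal M(0)|/N_a$ satisfies $|a-g(0)|\le\eta_0/2$. By (5), $\|g-a\|\le\eta_0$.

**Step 6: cost.** Starting from this constant, apply Step 4 with the predetermined values $\eta_t=\eta_0^{(3/2)^t}$. The degrees $k$ are nondecreasing, as Step 4 requires.

Since $D_i$ is known, we have approximations with error $Ce^{-cn}$ to $\gamma^{(i)}$ on $\Delta(0,r)$, provided $r$ was taken small enough. We have the same for $G_\gamma$ and its derivatives on finitely many patches covering $K_1\times K_2$. By (A1), using these approximations changes $\mathcal M(w)$ by at most $Ce^{C\lambda-cn}$.

The analytic factors in $\mathcal M(w)$, $N_a$ and $I_w$ other than $G_\gamma$ are $O(e^{C\lambda})$ on $\Delta(0,4\rho)$, and they are integrated over $B_\rho$. Taylor polynomials of degree $O(\lambda)$ therefore approximate them well enough. The integrals then become combinations of fixed moments of the cutoffs over fixed sets, which we store in the circuit.

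Consequently there is $c'>0$ such that every coefficient of the linear program can be computed within $\eta_t^2$ as long as $\eta_t\ge e^{-c'n}$. In that range $\lambda,k=O(n)$, and $k\le n$ if $c'$ is small. After $O(\log n)$ steps, (14) gives $\|g-\tilde g\|\le e^{-c'n}$. So $\gamma^{(j)}$ is recoverable at the gate. By Lemma 8 it is recoverable on all of $\overline{D_j}$.

**Step 7: moving Green's function through the gate.** Return to the original coordinates and fix $y_0\in D_i$. By fact (A2) of the Appendix, the branches of $G_\gamma(x,y)$ for $x\in D_i$ and for $x\in D_j$ extend holomorphically near $(0,y_0)$, with uniform bounds.

The first branch is recoverable there by Lemma 8. The second is obtained from it by (A1), with $y$ as a parameter. That operation is Lipschitz in the first branch, in $\gamma^{(i)}$ and in $\gamma^{(j)}$, and it is computed by the Cauchy–Kovalevskaya recursion. So the second branch is recoverable too.

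By Lemma 8 and symmetry, $G_\gamma$ is recoverable on $D_j\times D_i$ and on $D_i\times D_j$. Repeating the argument with $y_0\in D_j$ reaches an off-diagonal point of $D_j\times D_j$. The set of such points is connected because $d\ge2$, so Lemma 8 finishes the proof. ∎

### 3.2 Encoding error

This subsection uses only that $m\le\gamma\le1/m$ and $\gamma=1$ outside $\Omega'$.

Let $\Omega_t$ be the interior collar of $\partial\Omega$ of width $t$, with inner boundary $\Sigma_t$. Fix $t_0$ so that $\Omega_{2t_0}$ has smooth normal coordinates and misses $\Omega'$. Fix disjoint closed balls $O_1,O_2\subset\Omega_{t_0}$.

Define $\mathcal J:\mathbb R^M\to L^2(\Omega')^d$ by letting $\mathcal JI$ be the gradient of the electrode potential for $\gamma=1$. For $x\in O_1\cup O_2$ put $k_x=\nabla G_1(\cdot,x)|_{\Omega'}$.

Let $\Pi$ be the orthogonal projection onto the left singular vectors of $\mathcal J$ with singular values at least $e^{-n}$. Then $\Pi=\mathcal JZ$ for a linear map $Z$ with $\|Z\|\le e^n$.

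**Lemma 4.** For $x\in O_1\cup O_2$ and harmonic $v\in H^1(\Omega)$,
$$\|(1-\Pi)k_x\|\le Ce^{-cn},\qquad \|(1-\Pi)\nabla v\|\le Ce^{-cn}\|v\|_{H^1}.$$

*Proof.* Let $\phi\in\ker\Pi$ be real with norm one. Solve
$$B_1((u,U),(v,V))=\int_{\Omega'}\phi\cdot\nabla v\quad\text{for all }(v,V).$$
Then $\|u\|_{H^1}\le C$, and $u$ is harmonic in the collar. By symmetry $U=\mathcal J^*\phi$, so $|U|\le e^{-n}$.

Testing with constants gives $\sum U_l=0$. Testing with $(0,e_l)$ then shows that $U_l$ is the mean of $u$ over $E_l$. Moreover $\partial_\nu u=(U_l-u)/z$ on $E_l$, and $\partial_\nu u=0$ off the electrodes.

Write $h=1/n$, $E(t)=\int_{\Omega_t}|\nabla u|^2$ and $H(t)=\int_{\Sigma_t}u^2$. Boundary patches of radius $3h$ about the electrodes cover $\partial\Omega$ with bounded overlap. The scaled trace and Poincaré inequalities on the cylinders of height $h$ over these patches give
$$\|\partial_\nu u\|_{L^2(\partial\Omega)}^2+H(t)\le C\big(hE(h)+|U|^2\big),\qquad0\le t\le h.\tag{15}$$

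We claim that $E(h)\le Ce^{-cn}$. This is clear unless $hE(h)>|U|^2$, so assume that inequality. For small $h$ and $h\le t\le t_0$, (15) shows that
$$D(t):=\int_{\Sigma_t}u\,\partial_tu=E(t)-\int_{\partial\Omega}u\,\partial_\nu u$$
lies between $E(t)/2$ and $2E(t)$. It also shows that $D(h)/H(h)\ge c/h$.

Let $X$ be the gradient of the distance to $\partial\Omega$. The field $|\nabla u|^2X-2(X\cdot\nabla u)\nabla u$ has divergence $O(|\nabla u|^2)$. Integrating it over $\Omega_t$ gives
$$\int_{\Sigma_t}\big(|\nabla u|^2-2(\partial_tu)^2\big)\ge-\|\partial_\nu u\|^2_{L^2(\partial\Omega)}-CE(t)\ge-CD(t).$$
The first inequality holds for smooth Neumann data and extends to $L^2$ data by approximation.

Since $D'=\int_{\Sigma_t}|\nabla u|^2$, the Cauchy–Schwarz inequality yields
$$D'/D\ge2D/H-C,\qquad\text{while}\qquad H'/H\le2D/H+C.$$
Hence $(\log(D/H))'\ge-C$, and so $D/H\ge c/h$ on $[h,t_0]$. Then $D'/D\ge c/h$ on that interval, and $E(h)\le Ce^{-c/h}E(t_0)$. This proves the claim.

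Apply the trace theorem to $u$ times a cutoff of width $h$. Together with (15), this gives
$$\|u\|_{H^{1/2}(\partial\Omega)}+\|\partial_\nu u\|_{L^2(\partial\Omega)}\le Ce^{-cn}.$$
For harmonic $v$, Green's formula reads $\int\phi\cdot\nabla v=\langle\partial_\nu v,u\rangle-\langle\partial_\nu u,v\rangle$. This proves the second estimate.

For the first, note that $\int\phi\cdot k_x=u(x)$. A harmonic function in the collar with bounded $H^1$ norm and Cauchy data of size $\delta\le1$ in $H^{1/2}\times H^{-1/2}$ is $O(\delta^c)$ on compact subsets [ARRV]. ∎

Let $\mathcal K_\gamma\phi$ be the gradient on $\Omega'$ of $G_\gamma$ applied to the functional $v\mapsto\int_{\Omega'}\phi\cdot\nabla v$. Put $a=\gamma-1$ and $T=a-a\mathcal K_\gamma a$, so that $\|T\|\le C$. The resolvent identity for $B_\gamma$ and $B_1$ gives
$$\tilde R(\gamma)=-\mathcal J^*T\mathcal J,\qquad G_\gamma(x,y)=G_1(x,y)-\langle Tk_y,k_x\rangle .$$
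Define the decoder by
$$\mathcal D(Y)(x,y)=G_1(x,y)+(Zk_x)\cdot Y(Zk_y).$$
If $|Y-\tilde R(\gamma)|_\infty\le e^{-3n}$, Lemma 4 gives
$$|\mathcal D(Y)-G_\gamma|\le Ce^{-cn}+CMe^{-n}\quad\text{on }O_1\times O_2.$$

The difference is harmonic in each variable. The bound therefore persists, up to a constant, on a fixed complex neighbourhood of the centre of $O_1\times O_2$. The Taylor coefficients of $\mathcal D(Y)$ are fixed affine functions of $Y$, so $G_\gamma$ is recoverable at that point. By Lemma 8, and since $\gamma^{(0)}=1$, the piece $D_0$ is known.

### 3.3 Reconstruction error

By Section 3.2, Proposition 3 and the numbering of the pieces, every $D_j$ is known.

By compactness we can fix a grid of cubes, of half-side $\varrho$, with two properties. Whenever a cube $\mathsf Q$ with centre $a$ meets $D_j$, $j\ge1$:

- the function $\gamma^{(j)}$ is recovered on $\Delta(a,2\varrho)$;
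- on $\mathsf Q$, the set $D_j$ is described by the signs of finitely many nonzero functions holomorphic near $\overline{\Delta(a,2\varrho)}$.

Take $\tau_0^*=1_{D_0}$. Let the other $\tau_k^*$ be the functions
$$\big((x-a)/\varrho\big)^\alpha\,1_{D_j\cap\mathsf Q},\qquad|\alpha|\le n.$$
There are $P\le Cn^d$ of them. Let $\mathcal R^*$ be the associated reconstructor.

One circuit of size $Cn^{O(1)}$ maps each input allowed in Definition 2 to a vector $\beta$ with
$$|\beta|_\infty\le C,\qquad\|\mathcal R^*\beta-\gamma\|_{L^\infty}\le Ce^{-cn}.\tag{16}$$
The entries of $\tilde R(\gamma)$ are $O(M)$ by (1), so Lemma 5 applies after an affine rescaling. It gives a ReLU network $\mathcal A$ of size $Cn^{O(1)}$. The value $\mathcal A(Y)$ is a convex combination of circuit outputs at inputs within $2^{-6n}$ of $Y$.

If $|Y-\tilde R(\gamma)|_\infty\le e^{-4n}$, all those inputs are allowed. The conditions (16) are convex in $\beta$, so $\mathcal A(Y)$ satisfies them. This proves the $L^\infty$ statement.

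It remains to replace each $\tau_k^*$ by a network. Bounded numbers can be multiplied with error $\delta$ by a ReLU network of size $O(\log(1/\delta))$ [Y]. Hence the monomials, and the functions $f$ describing $D_j$, can be approximated on $\mathsf Q$ within $e^{-n}$ by networks of size $Cn^{O(1)}$.

A ramp of slope $e^n$ then computes $1_{\{f>0\}}$ exactly outside $\{|f|\le2e^{-n}\}$. That set has measure at most $Ce^{-cn}$, by the sublevel estimate for a nonzero analytic function. The faces of the cubes are treated in the same way. Boolean operations are carried out by minima and by $t\mapsto1-t$.

We obtain bounded networks $\tau_k$ of size $Cn^{O(1)}$ with $\|\tau_k-\tau_k^*\|_{L^2}\le Ce^{-cn}$. By (16),
$$\|(\mathcal R-\mathcal R^*)\mathcal A(Y)\|_{L^2}\le Cn^de^{-cn}.$$
This completes the proof of Theorem 1. ∎

## 4 Network Architecture

The branch net extracts the digits of the data, runs several copies of the circuit, and blends their outputs. Digit extraction is due to [BMM]. Shifted grids are used to avoid its discontinuities in [LSYZ]. See [Kr] for a general treatment of the passage from circuits to networks.

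**Lemma 5.** Suppose a Boolean circuit of size $N$ maps $K$ numbers in $[0,1)$, each with $b\ge1$ binary digits, to a vector in fixed-point notation. Then there is a ReLU network of size $(K+b+N)^{O(1)}$ whose value at each $y\in[0,\frac12]^K$ is a convex combination of circuit outputs at points within $2^{-b}$ of $y$ in each coordinate.

*Proof.* Put $\varsigma(t)=\min(1,t_+)$ and $\vartheta=1/(4K+4)$. For $i=0,\dots,K$, copy $i$ adds $2^{-b}i/(K+1)$ to every coordinate of $y$. From each shifted coordinate $x=x_0$ it computes
$$\beta_l=\varsigma\big(2^b(x_{l-1}-\tfrac12)/\vartheta\big),\qquad x_l=2x_{l-1}-\beta_l\qquad(1\le l\le b).$$
These are the exact digits of $x$ if $\operatorname{dist}(2^bx,\mathbb Z)\ge\vartheta$. The copy then runs the circuit, realizing NAND as $\varsigma(2-t-t')$. Its output digits always lie in $[0,1]$.

The distance $\operatorname{dist}(2^bx,\mathbb Z)$ is half the $(b+1)$-fold iterate of the tent map, so a network computes it exactly. Let $\delta_i$ be its minimum over the coordinates of copy $i$, and put $\phi_i=\varsigma(\delta_i/\vartheta-1)$. If $\phi_i>0$, copy $i$ is exact. Each coordinate has distance below $2\vartheta$ for at most one $i$, so some $\phi_i$ equals $1$.

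The weights
$$\omega_i=\varsigma(\phi_0+\dots+\phi_i)-\varsigma(\phi_0+\dots+\phi_{i-1})$$
are therefore nonnegative, sum to one, and vanish on inexact copies. For each output digit $t$ of copy $i$ we have $\omega_it=(\omega_i+t-1)_+$. A final affine layer forms the convex combination. ∎

We next show how little room is left in Theorem 1 and Corollary 2.

**Proposition 6.** For small $\epsilon$, every DeepONet with $L^2$ error at most $\epsilon$ on $\Gamma$, even for exact data, satisfies
$$\min(P,\ M^2,\ \text{size})\ge c\log^d(1/\epsilon).$$
Moreover, Corollary 2 is false with $\theta=1$.

*Proof.* On the $r_0$-neighbourhood of $D_1$, a polynomial $q$ of degree at most $k$ is bounded by $C^{k+1}\|q\|_{L^2(D_1)}$. So $\Gamma$ contains the sphere
$$\{1+q1_{D_1}:\ \deg q\le k,\ \|q\|_{L^2(D_1)}=e^{-C_1k}\}.$$
Take $k\asymp\log(1/\epsilon)$ with $e^{-C_1k}>\epsilon$. Antipodal points must then have different data and different branch outputs. Both depend continuously on $q$. By the Borsuk–Ulam theorem, $M(M-1)/2$ and the number of nonconstant branch outputs are at least $\binom{k+d}{d}$. This proves the lower bounds.

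For the last claim, cover $D_1$ by a fixed finite grid of small cubes. By counting dimensions, there is $q\ne0$ of degree at most $k$ that is orthogonal to all polynomials of degree at most $ck$ on the part of $D_1$ in each cube. Normalize $\|q\|_{L^\infty(D_1)}=e^{-C_2k}$, with $C_2$ so large that $\gamma=1+q1_{D_1}\in\Gamma$.

For harmonic $v_1,v_2$ with Neumann data $j_1,j_2$ of unit norm,
$$\langle(\Lambda_\gamma-\Lambda_1)j_1,j_2\rangle=-\int_{D_1}q\,\nabla v_1\cdot\nabla v_2+O(\|q\|_\infty^2).$$
Taylor expansion of $\nabla v_1\cdot\nabla v_2$ on each cube shows that this is $O(e^{-c'k}\|q\|_\infty)$. Let $k\to\infty$. ∎

Finally we return to the exact setting of [AS]. There $\Omega'$ is any compact subset of $\Omega$, and $\mathcal F$ is a set whose span is finite-dimensional and consists of piecewise analytic functions in the sense of [H]. The interfaces need only be piecewise smooth. Let $\Gamma_{\mathcal F}$ be the set of conductivities in $\mathcal F$.

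**Theorem 7.** There are a fixed array, a fixed affine reconstructor with $P\le\dim\operatorname{span}\mathcal F$ trunk functions in $\operatorname{span}\mathcal F$, and constants $C,\delta_0>0$ with the following property. For each $\epsilon\in(0,\frac14)$ there is a ReLU branch net of size at most $C\log^C(1/\epsilon)$ such that
$$\|\mathcal R\circ\mathcal A(Y)-\gamma\|_{L^\infty}\le\epsilon+C\delta$$
whenever $\gamma\in\Gamma_{\mathcal F}$ and $|Y-\tilde R(\gamma)|_\infty\le\delta\le\delta_0$.

*Proof.* Let $\mathcal O$ be a bounded, uniformly positive, open neighbourhood of $\overline{\Gamma_{\mathcal F}}$ in its affine hull. By [H, Theorem 2.3],
$$\|\gamma_1-\gamma_2\|_\infty\le C\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|\quad\text{on }\mathcal O.$$
Harrach also proves an electrode version of this estimate. For our arrays it follows from Lemma 4, as we now check.

Let $u$ solve the conductivity equation with Neumann data of unit norm, and put $a=\gamma-1$. On $\Omega'$ we have $(1+\mathcal K_1a)\nabla u=\nabla v$, where $v$ is harmonic in $\Omega$ and $\|v\|_{H^1}\le C$. The inverse of $1+\mathcal K_1a$ is $1-\mathcal K_\gamma a$. The electrode potential for $I=Z\nabla v$ has gradient $(1-\mathcal K_\gamma a)\Pi\nabla v$, which is within $Ce^{-cn}$ of $\nabla u$.

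The second equality in (2) holds for all solutions, so
$$\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|\le Ce^{2n}\|\tilde R(\gamma_1)-\tilde R(\gamma_2)\|+Ce^{-cn}\|\gamma_1-\gamma_2\|_\infty.$$
Fix $n$ large enough to absorb the last term. Then $\tilde R$ is a bi-Lipschitz real analytic embedding of $\mathcal O$. It has an analytic left inverse on an ambient neighbourhood of each data point.

Cover the compact set $\tilde R(\overline{\Gamma_{\mathcal F}})$ by finitely many cubes such that, on the triple of each cube, the Taylor series of a left inverse converges geometrically. A circuit selects a cube whose double contains its input. It then evaluates the Taylor polynomial of degree $O(\log(1/\epsilon))$. The number of variables is fixed, so the size is polylogarithmic, as for analytic functions in general [OSZ]. The left inverses are Lipschitz, which gives the term $C\delta$. Now apply Lemma 5. ∎

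## 5 Conclusion

Finite dimensionality is not needed for DeepONet inversion of piecewise analytic conductivities. Uniform analyticity on a known semianalytic partition gives Hölder stability and networks of polylogarithmic size. The size exponent depends only on $d$, and not on the number of pieces or the contrast.

The result has limits. The partition must be known and the conductivity must equal one near the boundary, as in [AS]. We have not optimized $\kappa$, and for $d\ge3$ the number of electrodes is located only between orders $\log^{d/2}(1/\epsilon)$ and $\log^{d-1}(1/\epsilon)$. The Hölder exponent produced by the proof decreases at each gate. The theorem concerns the existence of networks and makes no claim about training.

## 6 Appendix

We use two classical facts. In both, $\Sigma$ is a real analytic hypersurface, and $\sigma^\pm$ are bounded holomorphic functions near a point $a\in\Sigma$, with real parts bounded below by a positive constant. All constants depend only on these bounds and on analytic bounds for $\Sigma$.

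**(A1) Linear Cauchy–Kovalevskaya theorem** [Hö, §9.4]. For small $t$ and bounded holomorphic $u^+$ on $\Delta(a,t)$, there is a unique holomorphic $u^-$ on $\Delta(a,ct)$ with
$$\nabla\cdot(\sigma^-\nabla u^-)=0,\qquad u^-=u^+\ \text{ and }\ \sigma^-\partial_\nu u^-=\sigma^+\partial_\nu u^+\ \text{ on }\Sigma.$$
It satisfies $\sup|u^-|\le C\sup|u^+|$. By scaling, $c$ and $C$ do not depend on $t$. The solution depends holomorphically on parameters. By Cauchy's estimate it is therefore Lipschitz in $\sigma^\pm$, with constant $C\sup|u^+|$.

**(A2) Analytic regularity** [Mor, Chapter 6]. Suppose that $\sigma^\pm$ are real at real points. Let $u\in H^1$ solve the conductivity equation in a fixed ball about $a$, with coefficient $\sigma^\pm$ on the two sides of $\Sigma$. Then both restrictions of $u$ extend holomorphically to a fixed polydisc about $a$, where they are bounded by $C\|u\|_{H^1}$. The same holds at points with no interface.

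The transmission case reduces to a boundary value problem for an elliptic system by flattening $\Sigma$ and reflecting one side. Applying (A2) in each variable in turn gives uniform joint analytic bounds for $G_\gamma$ off the diagonal, including when one variable is at a gate.

**Lemma 8.** Suppose that $F$ is holomorphic and uniformly bounded on $\Delta(a,4\varrho)$, and recoverable at $a$. Then it is recoverable at every real point of $\Delta(a,\varrho)$. Hence recoverability propagates along any compact real path on which $F$ continues holomorphically with uniform radius and bound.

*Proof.* Suppose the given polynomial has error $Ce^{-cn}$ on $\Delta(a,\varrho')$, where $\varrho'\le\varrho$. Truncate it at degree $N$. By Cauchy's estimates, the error on $\Delta(a,2\varrho)$ is at most
$$CN^d\big(e^{-cn}(2\varrho/\varrho')^N+2^{-N}\big).$$
Take $N=\lfloor c'n\rfloor$ with $c'$ small, and re-expand about the new point. A path requires a fixed number of such steps. ∎

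The next lemma is the standard analytic WKB construction.

**Lemma 9.** Let $\sigma$ be holomorphic and bounded near $0$, with $\operatorname{Re}\sigma\ge c$. Let $\zeta\cdot\zeta=0$, with $\zeta$ close to $e_d\pm\mathrm ie_1$. For large $\lambda$ there is a holomorphic function $u=\sigma^{-1/2}e^{-\lambda\zeta\cdot y}(1+O(1/\lambda))$ on a fixed polydisc such that
$$|\nabla\cdot(\sigma\nabla u)|\le Ce^{-c_1\lambda}|e^{-\lambda\zeta\cdot y}|.$$
It is obtained from $\sigma$ by $O(\lambda)$ power series operations.

*Proof.* Let $\mathcal L=\nabla\cdot\nabla-q$, where $q=\sigma^{-1/2}\nabla\cdot\nabla\sigma^{1/2}$. Then $\nabla\cdot(\sigma\nabla(\sigma^{-1/2}f))=\sigma^{1/2}\mathcal Lf$. Use coordinates $y=(t_1,\dots,t_{d-1},0)+t_d\zeta$, so that $\zeta\cdot\nabla=\partial_{t_d}$. Define
$$a_0=1,\qquad a_{l+1}=\frac12\int_0^{t_d}\mathcal La_l.$$

Write $\ll$ for coefficientwise majorization, and put $\Phi=(1-(t_1+\dots+t_d)/\varrho)^{-1}$. For small fixed $\varrho$ we have $q\ll C\Phi$. If $a_l\ll A_l\Phi^{l+1}$, then
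$$\mathcal La_l\ll CA_l(l+1)(l+2)\Phi^{l+3},\qquad a_{l+1}\ll CA_l(l+1)\Phi^{l+2}.$$
Thus $|a_l|+|\mathcal La_l|\le C^{l+1}l!$ on a fixed polydisc.

Take the amplitude $\sum_{l\le N}\lambda^{-l}a_l$, where $N=\lfloor c'\lambda\rfloor$ and $c'$ is small. It equals $1+O(1/\lambda)$. The equation telescopes and leaves the residual $\sigma^{1/2}e^{-\lambda\zeta\cdot y}\lambda^{-N}\mathcal La_N$, which has the stated size. ∎

**Lemma 10.** Let $0<\rho<1$, and let $A\subset B_{\rho/2}\cap\{y_d\ge|y|^2/2\}$ be measurable. Let $\mathcal W$ consist of the $w\in\mathbb C^d$ for which every $w_i/s$ is a $\lceil7d\lambda\rceil$-th root of unity. For $w\in\mathcal W$ put
$$I_w(F)=\int_AF\,e^{-2\lambda(e_d+w)\cdot y}(1+b_w)\,dy,$$
where $b_w$ is holomorphic and $|b_w|\le C_0/\lambda$ on $\Delta(0,2\rho)$. If $s$ is small and $\lambda$ is large, then
$$\Big|\int_AFH\,e^{-2\lambda y_d}\Big|\le C\Big(\max_{w\in\mathcal W}|I_w(F)|+e^{-\rho s\lambda/2}\Big)\sup_{\Delta(0,2\rho)}|H|$$
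for all measurable $F$ with $|F|\le1$ and all holomorphic $H$. The constant $C$ is independent of $s$ and $\lambda$.

*Proof.* Put $N=\lfloor\rho s\lambda\rfloor$ and define the polynomial
$$L(w)=\int_AF\,e^{-2\lambda y_d}\sum_{l\le N}\frac{(-2\lambda w\cdot y)^l}{l!}\,dy,\qquad L_*=\sup_{\Delta(0,s)}|L|.$$
For $t\ge0$ we have $\sum_{l>N-|\alpha|}t^l/l!\le2^{|\alpha|-N}e^{2t}$. For $y\in A$ and $w\in\overline{\Delta(0,s)}$ we have $4\lambda|w\cdot y|-2\lambda y_d\le4ds^2\lambda$. Since $|y|\le\rho/2$, it follows for small $s$ that
$$\begin{aligned}\Big|\int_AFy^\alpha e^{-2\lambda(e_d+w)\cdot y}-\frac{\partial^\alpha L(w)}{(-2\lambda)^{|\alpha|}}\Big|&\le C\rho^{|\alpha|}2^{-N}e^{4ds^2\lambda}\\&\le C\rho^{|\alpha|}e^{-\rho s\lambda/2}.\end{aligned}\tag{17}$$

Bernstein's inequality gives $|\partial^\alpha L|\le(N/s)^{|\alpha|}L_*\le(\rho\lambda)^{|\alpha|}L_*$. Summing over the Taylor series of $H$, we obtain
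$$\Big|\int_AFH\,e^{-2\lambda(e_d+w)\cdot y}\Big|\le C\big(L_*+e^{-\rho s\lambda/2}\big)\sup_{\Delta(0,2\rho)}|H|.\tag{18}$$

Use (18) with $H=b_w$, and (17) with $\alpha=0$. For $w\in\mathcal W$ this gives
$$|L(w)|\le|I_w(F)|+CL_*/\lambda+Ce^{-\rho s\lambda/2}.$$
The polynomial $L$ has degree at most $\lambda$, and $|L|$ attains $L_*$ on the torus $|w_i|=s$. Bernstein's inequality on that torus gives $L_*\le2\max_{\mathcal W}|L|$. For large $\lambda$ the term $CL_*/\lambda$ can be absorbed. Inserting the resulting bound for $L_*$ into (18) at $w=0$ proves the lemma. ∎
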